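# Randomization and the Price of Censoring in Thin Dark Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the dark pool problem with continuous-valued allocations when the $K$ venues together hold at most $\lambda$ times the maximum volume $V$. Without such a bound, the regret $O(V\sqrt{T\ln K})$ of Agarwal, Bartlett and Dama is optimal, and neither censoring nor randomization affects the rate. With it, both do. We determine the minimax regret up to constant factors for uncensored feedback, and for deterministic and randomized algorithms under censored feedback. No deterministic algorithm improves on $V\sqrt{T\ln K}$, even for $\lambda=1$. A randomized algorithm removes the dependence on $K$ for large $T$, although the rewards are concave. For short horizons, censoring provably costs a polynomial factor.

## 1 Introduction

This paper concerns the dark pool problem of Ganchev et al. (2009). In each of $T$ rounds a trader splits at most $V$ shares among $K$ venues, and each venue fills as much of its order as its hidden liquidity allows. The feedback is censored: a filled order does not show how much more was available.

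Agarwal, Bartlett and Dama (2010), henceforth ABD, observed that the fills determine a subgradient of the reward. They used this to give a deterministic exponentiated gradient (EG) algorithm with regret $O(V\sqrt{T\ln K})$ against an adversary. This rate is optimal when all venues can absorb the entire volume at once, which takes $KV$ shares of liquidity. But splitting a market into more venues does not create more counterparties. We therefore ask how far the bound can be improved in a *thin* market, whose total liquidity is at most $\lambda V$.

The lower bound argument of ABD raises the same question. It sets each liquidity to a fraction of the learner's current order, so its markets are thin with $\lambda=1$. As written, it does not prove a lower bound: the learner collects all the liquidity, so its regret is at most zero. For unrestricted markets the argument is easily repaired. For thin markets, we show that its conclusion is true for deterministic algorithms and false for randomized ones.

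For all $K\ge2$, $T\ge\ln K$ and $1\le\lambda\le K$, we obtain the following minimax regrets, up to absolute constants.

| Feedback and algorithm | Minimax regret divided by $V$ |
|---|---|
| Uncensored, any algorithm | $\sqrt{T\ln 2\lambda}$ |
| Censored, deterministic | $\sqrt{T\ln K}$ |
| Censored, randomized | $\sqrt{T\ln2\lambda}+\min\Big\{\Big(\frac{\lambda T\ln^2K}{\ln(2T/\ln K)}\Big)^{1/3},\ \sqrt{T\ln K}\Big\}$ |

Once $T\ge\lambda^2\ln^4K$, the randomized rate equals the uncensored rate and does not depend on $K$. For short horizons the three rates can be polynomially different. When $\lambda=1$ and $\ln K=\sqrt T$, the rows are of order $T^{1/2}$, $T^{3/4}$ and $T^{2/3}/(\ln T)^{1/3}$.

Section 2 gives the model and reviews earlier work. Section 3 treats uncensored feedback and sets up our parametrization. Section 4 proves the deterministic lower bound. Section 5 gives the randomized algorithm and its matching lower bound.

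## 2 Setup and Related Work

We use the continuous-valued model of ABD. In round $t$ an adversary picks a volume $V^t\in\{1,\dots,V\}$ and real liquidities $s_i^t\ge0$. It may randomize, and it may use the allocations of earlier rounds. The learner sees $V^t$, picks real orders $v_i^t\ge0$ with $\sum_iv_i^t\le V^t$, and collects the fills $r_i^t=\min(v_i^t,s_i^t)$. With *censored* feedback it sees only the fills. With *uncensored* feedback it sees $s^t$ after the round.

We add the constraint
$$\sum_{i=1}^Ks_i^t\le\lambda V\qquad\text{for all }t,\tag{1}$$
where $\lambda\in[1,K]$ is known. Liquidity above $V$ at one venue is never used, so $\lambda=K$ is the original problem.

A *strategy* is a map $u:[0,V]\to\mathbb R_+^K$ with nondecreasing coordinates and $\sum_iu_i(n)=n$. At integer volumes these are the comparators $\Delta_K^V$ of ABD. The regret is
$$R_T=\max_u\sum_{t=1}^T\sum_{i=1}^K\big[\min(u_i(V^t),s_i^t)-r_i^t\big],$$
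and we study the minimax value of $\mathbb ER_T$. Our lower bounds use $V^t\equiv V$ and comparators that allocate multiples of $V/4$. When $4$ divides $V$, they therefore also hold against strategies that send each share to one fixed venue.

Throughout, $K\ge2$, $T\ge\ln K$, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write
$$H=\ln K,\qquad\tau=T/H\ge1,\qquad B=H\Big(\frac{\lambda\tau}{\ln2\tau}\Big)^{1/3}\ge H.$$
Thus $B$ is the cube root in the table.

The closest work is that of ABD, whose Theorem 1 gives a deterministic algorithm with censored feedback and $R_T=O(V\sqrt{T\ln K})$ on every sequence. Ganchev et al. (2009) and Laruelle et al. (2011) study stochastic liquidities. Bachoc et al. (2025) and Montanari et al. (2026) study other stochastic allocation models with censoring. In several adversarial problems, the information that censoring removes is known to be of little value. Subgradients suffice for the minimax rate in online convex optimization (Abernethy et al., 2008), and censoring costs at most logarithmic factors in the newsvendor problem (Lugosi et al., 2017).

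Constraint (1) is an analogue of sparsity. With full information and at most $s$ nonzero gains per round, Kwon and Perchet (2016) obtain the optimal regret $\sqrt{T\ln s}$ for the experts problem using an $\ell_p$ regularizer. Section 3 adapts their method, with a dyadic decomposition in the spirit of chaining (Gaillard and Gerchinovitz, 2015). For bandit feedback, Bubeck et al. (2018) obtain $O(\sqrt{sT\ln K}+K\ln T)$. We borrow their device of adding regularizers.

Our penalties act like the second-order corrections of Cesa-Bianchi et al. (2007), and we control them by a supermartingale as in Exp3.P (Auer et al., 2002). The randomized lower bound compares regret with information round by round, reversing the information ratio argument of Russo and Van Roy (2016).

## 3 Optimal regret for uncensored feedback

A thin market can offer a little liquidity at every venue, so its subgradients need not be sparse. The set of pairs (venue, depth) at which a share would be filled is sparse, however. We therefore keep weights on such pairs.

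### 3.1 Algorithm and upper bound

Let $M$ be the power of two with $T\le M<2T$. Change units so that $V=KM$. Volumes are now real numbers in $[0,V]$, which we divide into $M$ *lots* of size $K$.

A *cell* is a triple $\alpha=(m,i,d)$ consisting of a lot $m\in\{1,\dots,M\}$, a venue $i$ and a depth $d\in\{1,\dots,mK\}$. Let
$$\mathcal X=\Big\{x\ge0:\ \sum_{i,d}x_{m,i,d}=K\text{ for every }m\Big\}.$$
For a strategy $u$, let $\bar u_{m,i,d}$ be the length of $(d-1,d]\cap(u_i((m-1)K),u_i(mK)]$. Then $\bar u\in\mathcal X$ and $\sum_m\bar u_{m,i,d}\le1$.

We drop the index $t$ when discussing a single round. Let $n=\max(0,\lfloor V^t/K\rfloor-1)$, and call a cell *active* if $m\le n$. Given $g\in\{0,1\}^K$, set $h_\alpha=g_i\,\mathbb I(s_i\ge d)$ on active cells and $h_\alpha=0$ elsewhere. We have $V^t-nK\le2K$ and
$$\sum_{m\le n}\sum_d\bar u_{m,i,d}\,\mathbb I(s_i\ge d)=\min(u_i(nK),\lfloor s_i\rfloor).$$
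Hence every strategy satisfies
$$\sum_i\min(u_i(V^t),s_i)\le3K+\sum_{i:g_i=0}s_i+\langle\bar u,h\rangle.\tag{2}$$
Over $T$ rounds, the terms $3K$ sum to at most $3V$.

Our algorithms use mirror ascent. For a convex regularizer $\Psi$ with Bregman divergence $D_\Psi$, and gain vectors $c_t$, set
$$x_1=\arg\min_{\mathcal X}\Psi,\qquad x_{t+1}=\arg\max_{y\in\mathcal X}\{\langle y,c_t\rangle-D_\Psi(y,x_t)\}.$$
First-order optimality gives
$$\langle\bar u-x_{t+1},c_t\rangle\le D_\Psi(\bar u,x_t)-D_\Psi(\bar u,x_{t+1})-D_\Psi(x_{t+1},x_t).$$
Define the stability term $\mathrm{St}_\Psi(x,c)=\sup_{y\ge0}\{\langle y-x,c\rangle-D_\Psi(y,x)\}$. Summing over $t$ gives the standard bound
$$\sum_t\langle\bar u-x_t,c_t\rangle\le\Psi(\bar u)-\min_{\mathcal X}\Psi+\sum_t\mathrm{St}_\Psi(x_t,c_t).\tag{3}$$

For $0\le j\le\log_2M$, let $\mathcal D_j$ be the partition of the lots into $2^j$ equal intervals. For an interval $J$, let $x_J=(\sum_{m\in J}x_{m,i,d})_{i,d}$, counting missing cells as zero. Put $q_j=2+\ln(2^j\lambda)$ and $1/p_j+1/q_j=1$, and define
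$$\Phi(x)=\sum_j\sum_{J\in\mathcal D_j}\frac{q_j-1}{2\beta_j}\|x_J\|_{p_j}^2,\qquad\beta_j=\sqrt{\frac{2^jq_j}T}\;\frac{(2^{-j}V)^{1/p_j}}{(\lambda V)^{1/q_j}}.$$

**Lemma 1.** *Under (1), for every strategy $u$, all $x_t\in\mathcal X$ and all choices of $g^t\in\{0,1\}^K$,*
$$\Phi(\bar u)+\sum_t\mathrm{St}_\Phi(x_t,h_t)=O\big(V\sqrt{T\ln2\lambda}\big).$$

*Proof.* For $J\in\mathcal D_j$, the entries of $\bar u_J$ lie in $[0,1]$ and sum to $2^{-j}V$. So $\|\bar u_J\|_{p_j}\le(2^{-j}V)^{1/p_j}$.

The set $\{1,\dots,n\}$ is a disjoint union of intervals, at most one from each $\mathcal D_j$. The quantity $\langle y-x,h\rangle$ is the sum over these intervals of $\langle y_J-x_J,\bar h\rangle$, where $\bar h_{i,d}=g_i\mathbb I(s_i\ge d)$. By (1), $\bar h$ has at most $\lambda V$ ones.

For conjugate exponents with $1<p\le2$, the function $\frac{q-1}2\|\cdot\|_p^2$ is $1$-strongly convex with respect to $\|\cdot\|_p$ (Ball et al., 1994). Hence $\mathrm{St}_\Phi(x,h)\le\sum_j\frac{\beta_j}2(\lambda V)^{2/q_j}$. Level $j$ therefore contributes at most
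$$\frac{2^jq_j(2^{-j}V)^{2/p_j}}{2\beta_j}+\frac{T\beta_j(\lambda V)^{2/q_j}}2=2^{-j/2}V\sqrt{q_jT}\,(2^j\lambda)^{1/q_j}\le e\,2^{-j/2}V\sqrt{q_jT}.$$
Summing over $j$ proves the lemma. ∎

**Theorem 1.** *With uncensored feedback, a deterministic algorithm has regret $O(V\sqrt{T\ln2\lambda})$.*

*Proof.* Run mirror ascent with $\Phi$. Send to venue $i$ the total weight $y_i$ of its active cells. Then set $g_i=\mathbb I(s_i\ge y_i)$ and $c_t=h_t$. The reward is
$$\sum_{i:g_i=0}s_i+\sum_ig_iy_i\ge\sum_{i:g_i=0}s_i+\langle x_t,h_t\rangle.$$
By (2), $R_T\le3V+\max_u\sum_t\langle\bar u-x_t,h_t\rangle$. Now apply (3), $\Phi\ge0$ and Lemma 1. ∎

### 3.2 Lower bound and minimax optimality

In all lower bounds we change units so that $V^t=V=1$. We write $\mathrm{kl}(a,b)$ for the KL divergence between Bernoulli laws with means $a$ and $b$. The next lemma is a standard form of Fano's inequality.

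**Lemma 2.** *Let $2\le k\le K$ and $\epsilon=\frac18\sqrt{(\ln k)/T}$, and let $I$ be uniform on $\{1,\dots,k\}$. Given $I$, let $g_i^t$ ($i\le k$, $t\le T$) be independent bits with mean $\frac12+\epsilon\,\mathbb I(i=I)$. Let $v\ge0$, with $\sum_iv_i\le1$, be a function of these bits and of independent randomness. Then $\mathbb Ev_I\le\frac34$, and $\mathbb Ev_I\le\frac18$ if $k\ge2^{16}$.*

*Proof.* We may assume $\sum_{i\le k}v_i=1$. Compare with the law under which the bits are fair and independent of $I$. The KL divergence to that law is at most $4\epsilon^2T$, and under it $v_I$ has mean $1/k$. By data processing, $\mathrm{kl}(\mathbb Ev_I,1/k)\le(\ln k)/16$.

Since $\mathrm{kl}(a,1/k)\ge a\ln k-\ln2$, we get $\mathbb Ev_I\le\frac1{16}+\frac{\ln2}{\ln k}$. This covers $k\ge3$. For $k=2$, Pinsker's inequality gives $\mathbb Ev_I\le\frac12+\sqrt{(\ln2)/32}<\frac34$. ∎

**Theorem 2.** *Even with uncensored feedback, every algorithm has expected regret $\Omega(V\sqrt{T\ln2\lambda})$ on some sequence satisfying (1).*

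*Proof.* Use Lemma 2 with $k=\max(2,\lfloor\lambda\rfloor)$. Split the first $k$ venues into two groups of size at most $\lceil k/2\rceil\le\lambda$. In each round a fair coin selects a group. Its venues get $s_i^t=g_i^t$, and all other venues get $0$.

Sending everything to $I$ earns $\frac14+\frac\epsilon2$ per round in expectation. The learner earns at most $\frac14+\frac\epsilon2\mathbb Ev_I^t$. So $\mathbb ER_T\ge\epsilon T/8$. ∎

For $\lambda=K$, this is the lower bound stated by ABD.

## 4 Lower bound for deterministic allocations

An adversary can predict the orders of a deterministic learner. It can then make a venue look deep by supplying exactly the amount ordered. Tying liquidity to the order is the idea in ABD's reduction. We add one venue that really is deep, and censoring hides the difference.

**Theorem 3.** *For every deterministic algorithm with censored feedback, there is a sequence with $\sum_is_i^t\le V$ in all rounds on which its regret is $\Omega(V\sqrt{T\ln K})$.*

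*Proof.* For $K\le2^{16}$ this follows from Theorem 2 with $\lambda=1$. Otherwise let $k=K-1$, and draw $I$ and the bits as in Lemma 2. Call venues $1,\dots,k$ *candidates*.

In round $t$, compute $v^t$ by simulating the algorithm, and let $c_i=\min(v_i^t,\frac14)$. Split the candidates into groups 1 and 2, each with $\sum c_i\le\frac34$. To do so, let group 1 be the shortest prefix whose sum is at least $\frac14$, or all candidates if there is no such prefix. Draw $A_t$ uniformly from $\{0,1,2\}$.

- If $A_t=0$, let $s_K^t$ be a fresh fair bit.
- Otherwise, each candidate $i$ in group $A_t$ gets $s_i^t=g_i^tc_i$ if $i\ne I$, and $s_i^t=g_i^t/4$ if $i=I$.

All other liquidities are zero, so the total is at most $1$.

Every candidate in the selected group returns the fill $g_i^tc_i$, whether or not it is $I$. By induction, $v^t$ is a function of earlier bits and of randomness independent of $I$. Lemma 2 gives $\mathbb Ev_I^t\le\frac18$. The learner's expected reward in round $t$ is therefore
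$$\mathbb E\Big[\frac16v_K^t+\frac16\sum_{i\le k}c_i+\frac\epsilon3c_I\Big]\le\frac16+\frac\epsilon{24}.$$
Sending $\frac34$ to venue $K$ and $\frac14$ to venue $I$ earns $\frac16+\frac\epsilon{12}$. Thus $\mathbb ER_T\ge\epsilon T/24$, and some realization of the sequence has at least this regret. ∎

The EG algorithm of ABD is therefore optimal among deterministic algorithms for every $\lambda\ge1$.

## 5 Optimal regret for randomized allocations

We return to the units and cells of Section 3.1. When an order at venue $i$ is filled, the subgradient credits all active cells of that venue, including those deeper than $s_i$. We call the latter cells *false*. They destroy the sparsity used in Lemma 1.

No comparator earns the credit given to a false cell, so we are free to take it back. The algorithm occasionally enlarges an order. If that order is not completely filled, it learns $s_i$ and penalizes false cells. We will show that these penalties largely pay for both the stability terms of the false cells and the fills lost by enlarging orders.

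### 5.1 Algorithm and upper bound

We assume that $T$ exceeds a sufficiently large absolute constant, since otherwise $R_T\le VT=O(V)$. The algorithm has a learning rate $\eta$ and uses
$$\delta=T^{-6},\qquad C=\lceil T^{3/10}\rceil,\qquad\theta=\begin{cases}T^{-2/5}&\text{if }\lambda\le T^{1/5},\\ \sqrt{(\ln T)/T}&\text{otherwise,}\end{cases}\qquad\gamma=16C\theta^2.$$
For large $T$ we have $\theta\le T^{-2/5}\le\frac1{32}$ and $\gamma\le32/\sqrt T\le\frac12$. The regularizer is $\Psi=\Phi+\Psi_0+\Psi_1$, where
$$\Psi_0(x)=\frac1\eta\sum_\alpha x_\alpha\ln x_\alpha,\qquad\Psi_1(x)=\frac1\theta\sum_\alpha\Big[(x_\alpha+\delta)\ln\Big(1+\frac{x_\alpha}\delta\Big)-x_\alpha\Big].$$
The term $\Psi_0$ keeps all iterates positive.

In a given round, call an active cell *light* if $x_\alpha\le\delta$ and *heavy* otherwise. Let $y_i$ be the total weight of the active cells at venue $i$, and let $\ell_i$ be that of its light cells. Define
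$$b_i=y_i-\ell_i/8,\qquad g_i=\mathbb I(s_i\ge b_i),\qquad f_\alpha=\mathbb I(b_i\le s_i<d).$$
With $h$ as in Section 3.1, $g_i=h_\alpha+f_\alpha$ on active cells. An active cell is *false* if $f_\alpha=1$, and it is *caught* if in addition $s_i<v_i$. The vector $f$, and the vectors $z$ and $c$ below, are zero on inactive cells.

**Algorithm 1** (randomized allocation in thin markets). Start at $x_1=\arg\min_{\mathcal X}\Psi$. In each round, perform step 1 with probability $1-\gamma$ and step 2 otherwise. Then perform step 3.

1. *Trade.*
   - Draw independent variables $\xi_i$. With probability $\eta/2$, $\xi_i$ is exponential with mean $\ell_i/(4\eta)$. Otherwise it is $0$.
   - If $\sum_i(b_i+\xi_i)>V^t$, reset all $\xi_i$ to $0$. Order $v_i=b_i+\xi_i$.
   - Set $z_\alpha=1/\eta$ on caught light cells and $z_\alpha=0$ elsewhere. Set $c_\alpha=g_i-z_\alpha$ on active cells.
2. *Audit.*
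   - Let $o_i=\min(V^t,Cy_i)$. Partition the venues into $2C$ possibly empty groups, each with $\sum o_i\le V^t$.
   - Pick a group uniformly. Order $v_i=o_i$ in this group and $0$ elsewhere.
   - Set $z_\alpha=1/(2\theta)$ on caught heavy cells and $z_\alpha=0$ elsewhere. Set $c=-z$.
3. Take a mirror ascent step with gain $c$.

The partition in step 2 exists. Start from singletons and merge two groups whenever their union fits. If $2C$ or more groups remained, then $C$ disjoint pairs would each exceed $V^t$, contradicting $\sum_io_i\le CV^t$.

The algorithm needs only censored feedback. In a trading round, $g_i=\mathbb I(r_i\ge b_i)$. In any round, $s_i<v_i$ holds exactly when $r_i<v_i$, and then $s_i=r_i$. Each update is a convex program in $O(K^2T^2)$ variables.

We now decompose the regret. Let $\chi_t$ be the indicator of a trading round, and put
$$\zeta_t=\chi_tf_t-z_t,\qquad\Lambda_t=\chi_t\sum_ig_i\Big(\frac{\ell_i}8-\min(\xi_i,s_i-b_i)\Big).$$
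Then $c_t=\chi_th_t+\zeta_t$. The reward of a trading round is $\sum_{i:g_i=0}s_i+\langle x_t,h_t+f_t\rangle-\Lambda_t$. By (2), the regret against $u$ in such a round is at most
$$3K+(1-\chi_t)V+\langle\bar u-x_t,c_t\rangle-\langle\bar u,\zeta_t\rangle-\langle x_t,z_t\rangle+\Lambda_t.\tag{4}$$
In an audit, (4) equals $3K+V$, so the bound holds there too.

Let superscripts $0$ and $1$ denote restriction to light and heavy cells. A supremum of a sum is at most the sum of the suprema, so
$$\mathrm{St}_\Psi(x_t,c_t)-\langle x_t,z_t\rangle+\Lambda_t\le\mathrm{St}_\Phi(x_t,\chi_th_t)+N_t^0+N_t^1,\tag{5}$$
where
$$N_t^0=\mathrm{St}_{\Psi_0}(x_t,\zeta_t^0)-\langle x_t,z_t^0\rangle+\Lambda_t,\qquad N_t^1=\mathrm{St}_{\Psi_1}(x_t,\zeta_t^1)-\langle x_t,z_t^1\rangle.$$

Let $\phi(a)=e^a-1-a$. Then $\phi(a)\le a^2$ for $a\le1$, and $\phi(a)\le a^2/2$ for $a\le0$. Maximizing coordinatewise gives
$$\mathrm{St}_{\Psi_0}(x,\zeta)=\frac1\eta\sum_\alpha x_\alpha\phi(\eta\zeta_\alpha),\qquad\mathrm{St}_{\Psi_1}(x,\zeta)\le\frac1\theta\sum_\alpha(x_\alpha+\delta)\phi(\theta\zeta_\alpha).\tag{6}$$

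In the next three lemmas we assume $\lambda\le T$ and $1/T\le\eta\le1/64$. We write $\mathbb E_t$ for expectation given the past, $V^t$ and $s^t$. This conditioning fixes $g$, $h$ and $f$.

**Lemma 3.** $\displaystyle\mathbb E_tN_t^0\le\frac{8\lambda V\eta^2}{\ln(1/\eta)}+\frac{2V}T$.

*Proof.* We have $N_t^0=0$ in an audit or if $n=0$. So consider a trading round with $n\ge1$.

By (6), a false light cell that is not caught contributes at most $\eta x_\alpha$. One that is caught contributes $x_\alpha(\phi(\eta-1)-1)/\eta\le-x_\alpha/(2\eta)$. Let $F_i\le\ell_i$ be the weight of the false light cells at venue $i$. Then
$$N_t^0\le\sum_{i:g_i=1}\Big[\eta F_i-\frac{F_i}{2\eta}\mathbb I(\xi_i>s_i-b_i)+\frac{\ell_i}8-\min(\xi_i,s_i-b_i)\Big].\tag{7}$$

First evaluate the right side without the reset. Terms with $\ell_i=0$ vanish. For the others, let $\kappa_i=\exp(-4\eta(s_i-b_i)/\ell_i)\le1$. Then
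$$\mathbb P(\xi_i>s_i-b_i)=\frac{\eta\kappa_i}2,\qquad\mathbb E\min(\xi_i,s_i-b_i)=\frac{(1-\kappa_i)\ell_i}8.$$
The $i$th term therefore has mean
$$\eta F_i-\frac{\kappa_iF_i}4+\frac{\kappa_i\ell_i}8\le\ell_i\Big(\eta-\frac{\kappa_i}8\Big)+\frac{\ell_i-F_i}4.$$

The first term on the right is at most $\eta\ell_i$, and it is positive only if $\kappa_i<8\eta$. Since $\ln\frac1{8\eta}\ge\frac12\ln\frac1\eta$, this forces $\ell_i\le8\eta s_i/\ln(1/\eta)$. By (1), the first terms sum to at most $8\lambda V\eta^2/\ln(1/\eta)$.

The difference $\ell_i-F_i$ is the weight of the light cells with $d\le s_i$, so it is at most $\delta Ms_i$. The second terms thus sum to at most $\delta M\lambda V/4\le V/T$.

It remains to account for the reset. Before it, $\sum_i(b_i+\xi_i)$ has mean $nK\le V^t-K$. Since $\ell_i\le\delta MV$ and $\sum_i\ell_i\le V$, its variance is at most
$$\sum_i\frac{\ell_i^2}{16\eta}\le\frac{\delta MV^2}{16\eta}.$$
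By Chebyshev's inequality, a reset has probability at most $\delta M^3/(16\eta)\le1/(2T^2)$. A reset raises the right side of (7) by at most $V/(2\eta)+\lambda V\le2TV$. This adds at most $V/T$ to the mean. ∎

**Lemma 4.** $\mathbb E_tN_t^1\le2\theta V\min(1,\lambda/C)$.

*Proof.* Only false heavy cells contribute, and for them $x_\alpha+\delta\le2x_\alpha$. By (6), such a cell contributes at most $2\theta x_\alpha$ in a trading round. In an audit it contributes $0$ if it is not caught, and at most $\frac{x_\alpha}{4\theta}-\frac{x_\alpha}{2\theta}=-\frac{x_\alpha}{4\theta}$ if it is.

A false cell has $s_i<d\le nK\le V^t$. If also $s_i<Cy_i$, then $s_i<o_i$. The cell is then caught in an audit with probability $\gamma/(2C)=8\theta^2$, so its mean contribution is at most zero. By (1), the venues with $s_i\ge Cy_i$ have total active weight at most $\min(V,\lambda V/C)$. ∎

The last lemma shows that, for all comparators at once, the penalties do not much exceed the false credit.

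**Lemma 5.** $\displaystyle\mathbb E\sup_u\Big\langle\bar u,-\sum_t\zeta_t\Big\rangle\le\frac{V(1+\ln(KM))}\eta+\frac{V(1+7\ln T)}\theta$.

*Proof.* Let $Z^0=-\sum_t\zeta_t^0$ and $Z^1=-\sum_t\zeta_t^1$.

In a trading round, a false light cell is caught with probability at most $\eta/2$. The conditional mean of $\exp(-\eta\zeta^0_{t,\alpha})$ is then at most $e^{-\eta}(1+(e-1)\eta/2)\le1$. In an audit, $\zeta_t^0=0$. For a false heavy cell,
$$\mathbb E_t\exp(-\theta\zeta_{t,\alpha}^1)\le1-(1-\gamma)(1-e^{-\theta})+8\theta^2(\sqrt e-1)\le1-\frac\theta4+8\theta^2\le1.$$
All other increments vanish. Hence $\mathbb Ee^{\eta Z_\alpha^0}\le1$ and $\mathbb Ee^{\theta Z_\alpha^1}\le1$ for every cell.

For $a\in[0,1]$, real $w$ and $G\ge1$, we have
$$aw\le a\ln G+e^w/G.$$
Apply this with $a=\bar u_\alpha$, $w=\eta Z_\alpha^0$ and $G=KM$. There are at most $KMV$ cells and $\sum_\alpha\bar u_\alpha=V$. Summing gives $\eta\,\mathbb E\sup_u\langle\bar u,Z^0\rangle\le V\ln(KM)+V$.

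Let $A$ be the random set of cells that are heavy in at least one round. Then $|A|\le TV/\delta=T^7V$, and $Z^1$ vanishes outside $A$. Therefore
$$\mathbb E\sum_{\alpha\in A}e^{\theta Z_\alpha^1}=\mathbb E|A|+\sum_\alpha\mathbb E\big(e^{\theta Z_\alpha^1}-1\big)\le T^7V.$$
The same inequality with $G=T^7$, summed over $A$, gives $\theta\,\mathbb E\sup_u\langle\bar u,Z^1\rangle\le7V\ln T+V$. ∎

**Theorem 4.** *Let $\lambda\le T$ and $1/T\le\eta\le1/64$. Against every adaptive adversary satisfying (1), Algorithm 1 has*
$$\mathbb ER_T=O\Big(V\sqrt{T\ln2\lambda}+\frac{V\ln(KT)}\eta+\frac{\lambda VT\eta^2}{\ln(1/\eta)}\Big).$$

*Proof.* Since $0\le\bar u_\alpha\le1$, we have $\Psi_0(\bar u)\le0$ and $\Psi_1(\bar u)\le V\ln(1+T^6)/\theta$. Each lot spreads weight $K$ over at most $K^2M$ cells, so $\Psi_0\ge-V\ln(KM)/\eta$ on $\mathcal X$. Both $\Phi$ and $\Psi_1$ are nonnegative.

Sum (4) over $t$, and apply (3), (5) and Lemmas 1, 3, 4 and 5. This gives the stated terms, plus $O(V)$ times
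$$\gamma T+\frac{\ln T}\theta+\theta T\min(1,\lambda/C).$$
If $\lambda\le T^{1/5}$, this is at most $32\sqrt T+T^{2/5}\ln T+\sqrt T=O(\sqrt T)$. Otherwise it is $O(\sqrt{T\ln T})=O(\sqrt{T\ln\lambda})$. ∎

**Corollary 1.** *With censored feedback, a randomized algorithm has expected regret*
$$O\big(V\sqrt{T\ln2\lambda}+V\min\{B,\sqrt{TH}\}\big).$$

*Proof.* If $B\ge\sqrt{TH}$, use the EG algorithm of ABD. Otherwise $\lambda<\sqrt\tau\ln2\tau$, and we run Algorithm 1 with $\eta=H/(64B)$. This value lies between $1/(64\sqrt\tau)$ and $1/64$. Since $\tau\le T/\ln2$, the hypotheses of Theorem 4 hold for large $T$.

We have $H/\eta=64B$. Also $1/\eta=64(\lambda\tau/\ln2\tau)^{1/3}\ge(2\tau)^{1/6}$, so
$$\frac{\lambda T\eta^2}{\ln(1/\eta)}=O\Big(\frac{\lambda TH^2}{B^2\ln2\tau}\Big)=O(B).$$
Only $(\ln T)/\eta$ remains. If $\lambda\le T^{1/5}$, it is $O(T^{2/5}\ln T)=O(\sqrt T)$. Otherwise $\ln T\le5\ln\lambda\le5H$, and it is $O(B)$. ∎

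### 5.2 Lower bound and minimax optimality

The adversary can no longer copy the current order. Instead, it makes the depth of each decoy venue proportional to the posterior probability that this venue is the deep one. The law of the depth is chosen so that a larger order gains information only in proportion to the fills it loses.

For $0<\eta\le1$, let
$$\rho=\min\Big\{\frac12,\frac{\lambda\eta}{4\ln(1+1/\eta)}\Big\},\qquad S(w)=\frac\rho{1+\eta e^{\eta w}},\qquad\rho_0=S(0),\qquad\epsilon=\rho-\rho_0.$$
Then $\epsilon=\eta\rho_0\ge\eta\rho/2$. Let $\sigma\ge0$ be a random variable with $\mathbb P(\sigma>w)=S(w)$ for $w\ge0$. Integration gives
$$\mathbb E\sigma=\frac\rho\eta\ln\Big(1+\frac1\eta\Big)\le\frac\lambda4,\qquad\mathbb E\sigma^2\le\frac{2\rho}\eta\int_0^\infty we^{-\eta w}\,dw\le\eta^{-3}.\tag{8}$$

**Lemma 6.** *Let $p>0$ and $c\ge0$. Let $P$ be the law of $c$ times a Bernoulli$(\rho)$ bit, and let $Q$ be the law of $\min(c,p\sigma)$. Then $P\ll Q$ and*
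$$\mathrm{KL}(P\|Q)\le2\eta\epsilon+\eta\int_0^{c/p}(\rho-S(w))\,dw.$$

*Proof.* The case $c=0$ is trivial. Otherwise $Q$ has mass $1-\rho_0$ at $0$ and mass $S(c/p)$ at $c$. Thus
$$\mathrm{KL}(P\|Q)=\mathrm{kl}(\rho,\rho_0)+\rho\ln\frac{S(0)}{S(c/p)}.$$
The first term is at most $\epsilon^2/(\rho_0(1-\rho_0))\le2\eta\epsilon$. For the second, integrate the identity $-\rho(\ln S)'=\eta(\rho-S)$. ∎

**Theorem 5.** *For every randomized algorithm with censored feedback, some adaptive adversary satisfying (1) forces*
$$\mathbb ER_T=\Omega\big(V\sqrt{T\ln2\lambda}+V\min\{B,\sqrt{TH}\}\big).$$

*Proof.* Take $V^t=V=1$, and let $k=K-1$ and $R=\min\{B,\sqrt{TH}\}$.

Suppose first that $k<(2T)^{16}$, so that $H=O(\ln2T)$. If $\lambda\le T^{1/5}$, then $B=O(\sqrt T)$. Otherwise $H=O(\ln2\lambda)$. In both cases $R=O(\sqrt{T\ln2\lambda})$, and Theorem 2 suffices.

Now assume $k\ge(2T)^{16}$. As $T\ge\ln K$, this implies $\ln k\ge16$. Set $\eta=H/R$. Then
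$$T^{-1/2}\le\tau^{-1/2}\le\eta\le1,\qquad k^{-1/4}\le\eta/8.$$
We first describe an adversary that violates (1) with small probability, and we repair this at the end.

*The adversary.* Venues $1,\dots,k$ are candidates, and $I$ is a uniformly random candidate. Each candidate has a score $L_i^t$, with $L_i^1=1$, and is *live* in round $t$ if $0<L_i^t<\sqrt k$. Let $W_t$ be the sum of the live scores, and let $p_i=L_i^t/W_t$ for live $i$.

Round $t$ is *open* if $I$ is live and $W_t\ge k^{3/4}$. In that case $p_i\le k^{-1/4}$ for all live $i$. A fair coin is tossed in every round. In an open round the liquidities are as follows.

- On heads, $s_K^t$ is a Bernoulli$(\rho_0)$ bit.
- On tails, $s_I^t$ is $\frac12$ times a Bernoulli$(\rho)$ bit. Every other live candidate gets $s_i^t=\min(\frac12,p_i\sigma_i)$, where $\sigma_i$ is a copy of $\sigma$.

All these draws are fresh and independent. All other liquidities are zero, as are all liquidities in rounds that are not open.

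Given the orders, let $c_i=\min(v_i^t,\frac12)$. For live $i$, let $P_i$ and $Q_i$ be the laws in Lemma 6 for $(p_i,c_i)$. On tails in an open round, $r_i^t$ has law $P_i$ if $i=I$, and law $Q_i$ otherwise. Whenever the coin shows tails and $W_t\ge k^{3/4}$, each live score is updated by
$$L_i^{t+1}=L_i^t\,\frac{dP_i}{dQ_i}(r_i^t).$$
No other scores change. So once a round is not open, no later round is open. Note that $s^t$ does not depend on the current order $v^t$.

*The posterior.* Let $\mathcal F_t$ be generated by the learner's random seed and by the coins and fills before round $t$. It determines $v^t$ and the scores $L^t$.

Let $\mathbb Q$ be the law of the same process with no special candidate. That is, a round is open when $W_t\ge k^{3/4}$, and on tails every live candidate gets $\min(\frac12,p_i\sigma_i)$. A candidate that is live in round $t$ was live in all earlier rounds. Multiplying the likelihood ratios of these rounds gives, for $E\in\mathcal F_t$,
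$$\mathbb P(I=i,\ i\text{ live in round }t,\ E)=\frac1k\,\mathbb E_{\mathbb Q}\big[L_i^t\,\mathbb I(i\text{ live in round }t)\,\mathbb I(E)\big].\tag{9}$$
Thus, given $\mathcal F_t$ and the event that round $t$ is open, $I$ has law $p$.

*One open round.* Condition on $\mathcal F_t$ and on the event that round $t$ is open. Sums over $i$ are now over live candidates. Put
$$X=\sum_ip_i\int_0^{c_i/p_i}(\rho_0-S(w))\,dw\ge0.$$
Let $u^*$ send $\frac12$ to venue $I$ and $\frac12$ to venue $K$. Its expected reward is $\frac12(\rho_0+\epsilon/2)$. The learner's expected reward is at most
$$\frac12\Big(\rho_0v_K^t+\sum_ip_i\int_0^{c_i/p_i}S(w)\,dw+\rho\sum_ip_ic_i\Big)\le\frac12\big(\rho_0-X+\rho k^{-1/4}\big).$$
Since $\rho k^{-1/4}\le\epsilon/4$, the conditional expected regret $\Delta_t$ against $u^*$ satisfies
$$\Delta_t\ge\frac\epsilon8+\frac X2.\tag{10}$$
By Lemma 6 and $\sum_ic_i\le1$, the conditional expected increase of $\ln L_I$ is
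$$\frac12\sum_ip_i\,\mathrm{KL}(P_i\|Q_i)\le\frac\eta2(3\epsilon+X)\le12\eta\Delta_t.\tag{11}$$

*Summing over rounds.* Let $\Delta$ be the total expected regret against $u^*$. Rounds that are not open change neither this regret nor $L_I$. So (11) gives $\mathbb E\ln L_I^{T+1}\le12\eta\Delta$.

The score $L_I^t$ is almost surely positive, and $1/L_I^t$ is a supermartingale given $I$. Hence $\mathbb E[1/L_I^{T+1}]\le1$. Using $\max(\ln L,0)\le\ln L+1/L$ and Markov's inequality, we get
$$\mathbb P\big(L_I^{T+1}\ge\sqrt k\big)\le\frac{2(12\eta\Delta+1)}{\ln k}.$$

Suppose that $\Delta\le(\ln k)/(200\eta)$. Then $I$ ceases to be live with probability at most $0.12+2/16<\frac14$. Summing (9) over $i$ also gives
$$\mathbb P\big(I\text{ live in round }T,\ W_T<k^{3/4}\big)\le k^{-1/4}\le\tfrac14.$$
So with probability at least $\frac12$, round $T$ and all earlier rounds are open. Then (10) gives $\Delta\ge\epsilon T/16$. In either case,
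$$\Delta\ge\min\Big\{\frac{\ln k}{200\eta},\ \frac{\eta\rho T}{32}\Big\}.$$

The first entry is $\Omega(R)$. For the second, note that $\eta T=HT/R\ge R$. Also $1+1/\eta\le2\tau$, so
$$\frac{\lambda T\eta^2}{\ln(1+1/\eta)}\ge\frac{\lambda TH^2}{R^2\ln2\tau}=\frac{B^3}{R^2}\ge R.$$
Thus $\eta\rho T\ge R/4$, and $\Delta=\Omega(R)$.

*Enforcing (1).* A violation requires $\sum_{i\ne I}p_i\sigma_i>\lambda/2$ in an open round. By (8), this sum has conditional mean at most $\lambda/4$ and variance at most $k^{-1/4}\eta^{-3}$. By Chebyshev's inequality, a given round violates (1) with probability at most $16k^{-1/4}T^{3/2}\le T^{-5/2}$.

Modify the adversary so that, from the first round that would violate (1), it supplies no liquidity. This happens with probability at most $T^{-3/2}$, and it lowers the regret against $u^*$ by at most $T$. The modified adversary satisfies (1) and forces $\mathbb ER_T\ge\Delta-1$. Taking the better of this bound and Theorem 2 completes the proof. ∎

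**Comparison with the results of ABD.** Their bound $O(V\sqrt{T\ln K})$ cannot be improved by deterministic algorithms for any $\lambda\ge1$. Corollary 1 and Theorem 5 show exactly how far randomized algorithms can improve it. The gain is a factor of order $\sqrt{\ln K/\ln2\lambda}$ once $T\ge\lambda^2\ln^4K$, and also whenever $K$ is polynomial in $T$. Censoring costs a randomized learner more than a constant factor only when $K$ is superpolynomial in $T$.

The same rates hold for integer-valued orders when $V\ge K\sqrt T$. Run the continuous algorithm on the volume $\max(V^t-K,0)$ and round every order up. The resulting fills determine the unrounded fills and are at least as large, and the regret grows by at most $KT\le V\sqrt T$.

Theorems 2 and 3 use fixed sequences, while Theorem 5 uses the adaptivity that the model of ABD allows. We have not determined the randomized rate against oblivious adversaries in the range where the cube-root term dominates.
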